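\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\F}{\math{F}}
\renewcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\kk}{\Bbbk}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Kl}{\mathrm{Kl}}
\newcommand{\KL}{\mathcal{K}l}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pD}[1]{{}^{\mathrm p}\!D^{\le #1}}
\newcommand{\pH}{{}^{\mathrm p}\!H}
\newcommand{\cE}{\mathcal{E}}
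\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\indi}{\mathbf{1}}

\title{Norm and spectral measure of large Helson matrices\\ of Kloosterman sums over function fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic Helson matrices $[\Kl_r(amn)]$, where $\Kl_r$ is the normalized Kloosterman sum of rank $r\ge2$ modulo a squarefree $f\in\F_q[t]$, and $m,n$ run over the monic polynomials coprime to $f$ of given norms $N_1,N_2<|f|$. If the characteristic is large enough in terms of $r$ and $\varepsilon$, we prove that the operator norm is at most $|f|^{\varepsilon}\max(N_1,N_2)^{1/2}$, for all lengths and every unit $a$. Up to the factor $|f|^\varepsilon$, this is the best possible general bound for bilinear forms with Kloosterman sums.

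Suppose next that $f$ is irreducible, that the characteristic exceeds $r$, that $N_1=N_2\ge|f|^\theta$ for a fixed $\theta>0$, and that both $q$ and $\deg f$ tend to infinity. We prove that the rescaled eigenvalues (the symmetrized singular values if $r$ is odd) follow the Wigner semi-circular law, for every $a$ if $r\ge3$ and for almost every $a$ if $r=2$.
\end{abstract}

\section{Introduction}

A matrix whose $(m,n)$ entry depends only on the product $mn$ is called a Helson matrix \cite{Helson}. Qiu and Zhen \cite{QZ} considered $[X_{mn}]_{m,n\le N}$ with i.i.d.\ real variables $X_k$ of variance one and finite $(2+\varepsilon)$-th moment. They proved that its eigenvalues, divided by $\sqrt N$, are almost surely distributed according to the semi-circular law. It is natural to ask whether the Helson matrices that occur in arithmetic, where there is no randomness, behave in the same way.

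The best known of these matrices is built from Kloosterman sums. For a prime $Q$, estimating the norm of $[\Kl_r(amn;Q)]_{m,n\le N}$ is the problem of bounding the bilinear forms
\[
\sum_{m,n\le N}\alpha_m\beta_n\Kl_r(amn;Q),
\]
which arise in the study of moments of $L$-functions and of arithmetic progressions to large moduli. The trivial bound for the norm is $O(N)$, while the random model suggests $Q^{\varepsilon}\sqrt N$. Completion gives $O(\sqrt Q)$, see \cite{FKM}. At the critical length $N=\sqrt Q$, Kowalski, Michel and Sawin \cite{KMS} obtained $N^{31/32+\varepsilon}$. In the later work known to us, such as \cite{Pascadi}, the exponent at this length remains far from $1/2$.

The same problem can be posed over $\F_q[t]$, see Bagshaw \cite{Bagshaw}. For large fixed $q$, Sawin and Shusterman \cite{SS} have come close to square-root cancellation in short one-variable sums of trace functions. Such estimates control the entries of $HH^*$, where $H$ is the matrix above. However, even perfect cancellation in every off-diagonal entry of $HH^*$ gives only $\|H\|\ll N^{3/4}$.

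In this paper we work over $\F_q[t]$. We reach the exponent $1/2$ in large characteristic, and we obtain the semi-circular law when $q$ and the degree both grow. We know of no earlier result of either kind that holds for all lengths $N=Q^\theta$, $0<\theta<1$.

\subsection{Statement of the main results}

Fix $r\ge2$. Let $q$ be a power of a prime $p>r$ and let $\psi$ be a nontrivial additive character of $\F_q$. Let $f\in\F_q[t]$ be monic and squarefree of degree $d$. Put $R=\F_q[t]/(f)$ and $Q=|f|=q^d$, and let $\tr\colon R\to\F_q$ be the trace. For $x\in R^\times$, set
\[
\Kl_r(x)=Q^{-(r-1)/2}\sum_{\substack{x_1,\dots,x_r\in R\\ x_1\cdots x_r=x}}\psi\bigl(\tr(x_1+\dots+x_r)\bigr).
\]
Let $\cM_\nu$ be the set of monic polynomials of degree $\nu$ that are coprime to $f$. For $a\in R^\times$, define the Helson matrix
\[
H_{\nu_1,\nu_2}(a)=\bigl[\Kl_r(amn)\bigr]_{m\in\cM_{\nu_1},\,n\in\cM_{\nu_2}}.
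\]
Throughout, $C_r=(r+3)^{r+4}$.

\begin{theorem}\label{thm-norm}
Let $p>r\ge2$, let $f$ be squarefree, and let $1\le\nu_1,\nu_2<d$. Put $N_i=q^{\nu_i}$. For every $a\in R^\times$,
\[
\|H_{\nu_1,\nu_2}(a)\|\le C_r^{\,d}\,q^{\frac12\lfloor rd/p\rfloor}\max(N_1,N_2)^{1/2}.
\]
In particular, if $p$ is so large that $\frac{\log C_r}{\log p}+\frac r{2p}\le\varepsilon$, then for all complex coefficients
\[
\Bigl|\sum_{m\in\cM_{\nu_1}}\sum_{n\in\cM_{\nu_2}}\alpha_m\beta_n\Kl_r(amn)\Bigr|\le Q^{\varepsilon}\max(N_1,N_2)^{1/2}\,\|\alpha\|_2\|\beta\|_2 .
\]
\end{theorem}

Here $q$ may be fixed while $d\to\infty$. The factor $\max(N_1,N_2)^{1/2}$ cannot be lowered, see \S\ref{sec-examples}.

For a Hermitian matrix $A$, let $\widehat\mu(A)$ be the uniform probability measure on its eigenvalues, counted with multiplicity. Let $\gamma_{sc}$ be the measure with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Since $\overline{\Kl_r(x)}=\Kl_r((-1)^rx)$, the matrix $H=H_{\nu,\nu}(a)$ is real symmetric when $r$ is even. We put
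\[
H_\nu(a)=H\quad(r\text{ even}),\qquad H_\nu(a)=\begin{bmatrix}0&H\\H^*&0\end{bmatrix}\quad(r\text{ odd}).
\]

\begin{theorem}\label{thm-semi}
Fix $r\ge2$. Consider a sequence of data $(q,\psi,f,\nu)$ with $p>r$, $f$ irreducible and $1\le\nu<d$, such that
\begin{equation}\label{regime}
\nu\to\infty\qquad\text{and}\qquad\frac{\nu\log q}{d}\to\infty .
\end{equation}
Put $N=q^\nu$. There are sets $\Omega\subset R^\times$ such that, for every choice of $a\in\Omega$, the measure $\widehat\mu(H_\nu(a)/\sqrt N)$ converges weakly to $\gamma_{sc}$, and
\begin{enumerate}
\item[(i)] $\Omega=R^\times$ if $r\ge3$;
\item[(ii)] $|\Omega|/|R^\times|\to1$ if $r=2$.
\end{enumerate}
\end{theorem}

If $N\ge Q^\theta$ with $\theta>0$ fixed, then \eqref{regime} says only that $q\to\infty$ and $d\to\infty$, at any relative speed. The characteristic may stay fixed.

\subsection{Outline of the proofs of Theorem~\ref{thm-norm} and Theorem~\ref{thm-semi}}

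\begin{itemize}
\item \textbf{Step 1. Critical points (Lemma~\ref{lem-defect}).}
Near infinity, the Kloosterman sheaf in the variable $z^r$ is a sum of linear phases. After taking $r$-th roots, our matrix therefore resembles a Fourier transform between two subvarieties of $\A^d$. We show that the critical locus of any nonzero linear form on these varieties has dimension at most $\lfloor rd/p\rfloor$.

\item \textbf{Step 2. An extremal pair (Proposition~\ref{prop-pair}).}
We replace the two coefficient sequences by two simple perverse sheaves, chosen so that their pairing has cohomology in the highest possible degree. We then integrate out the sheaf with the smaller support. By Step~1, it has too few directions at infinity to resonate at a general point of the larger support. This bounds the degree, and Theorem~\ref{thm-norm} follows by taking high powers of $HH^*$.

\item \textbf{Step 3. Sums over circuits (Proposition~\ref{prop-circuit}).}
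We expand the centered indicator of $\cM_\nu$ in nontrivial additive characters of leading coefficients. For $r\ge3$, these characters oscillate faster at infinity than the Kloosterman sums, so the circuit sums have square-root cancellation. For $r=2$ the two rates are equal, and we control the resonances for most $a$ (Lemma~\ref{lem-generic}).

\item \textbf{Step 4. Chebyshev moments (Lemma~\ref{lem-bass}).}
A determinant identity turns these estimates into the moments of $\gamma_{sc}$.
\end{itemize}

Several tools are borrowed. Lemma~\ref{lem-KL} is due to Katz and Laumon \cite{KL}. Bounding a sum by the dimension of its singular locus at infinity goes back to Deligne \cite{WeilI} and Katz \cite{KatzSing}. From Sawin \cite{Sawin} we take the scheme of combining vanishing of cohomology with Betti bounds for fixed $q$, and the use of logarithmic derivatives, with its loss of size $d/p$. Lemma~\ref{lem-bass} is a form of the Ihara--Bass formula \cite{Bass}. Character sums were used in a related way by Kunisky \cite{Kunisky} to study spectra of submatrices of Paley matrices.

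\subsection{Discussion on some assumptions}

\begin{itemize}
\item \textbf{1. The function field.} The proofs use that the monic polynomials of a given degree form an algebraic variety. We prove nothing about the corresponding matrices over $\Z$.

\item \textbf{2. The size of $q$.} The factor $C_r^{\,d}$ comes from a general bound for Betti numbers, which we have not optimized. Because of it, we do not obtain the semi-circular law for fixed $q$, nor the asymptotic size of the largest eigenvalue.

\item \textbf{3. The case $r=2$.} Theorem~\ref{thm-norm} has no exceptional $a$. We do not know whether the exceptional set in Theorem~\ref{thm-semi}(ii) is needed.
\end{itemize}

\section{Preliminaries}

Let $\kk$ be an algebraic closure of $\F_q$ and let $t_1,\dots,t_d\in\kk$ be the roots of $f$. Varieties are over $\kk$ unless stated otherwise, and may be reducible. A complex is a bounded constructible complex of $\overline{\mathbb Q}_\ell$-sheaves, with $\ell\ne p$. We write $\cL_\psi(\varphi)$ and $\cL_\chi(\varphi)$ for the Artin--Schreier and Kummer sheaves of a function $\varphi$. The coefficient of $t^s$ in a polynomial $m$ is denoted by $[m]_s$.

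\subsection{Perverse sheaves}

A complex $K$ lies in $\pD{n}$ if $\dim\supp\mathcal H^i(K)\le n-i$ for all $i$. This class is preserved by restriction to locally closed subvarieties, by extension by zero, and by tensoring with lisse sheaves. We use the following facts from \cite{BBD}.
\begin{enumerate}
\item[(P1)] If $K\in\pD{n}(Z)$, then its stalks lie in degrees $\le n$, and $H^i_c(Z,K)=0$ for $i>n+\dim\overline{\supp K}$.
\item[(P2)] If $\pi$ is an affine morphism, then $R\pi_*$ preserves $\pD{n}$ (Artin's theorem).
\item[(P3)] Perverse sheaves have finite length. Verdier duality $\mathbb D$ preserves simple perverse sheaves and their closed supports, and
\[
H^i_c(Z,K\otimes\cG)^\vee=\Hom(K,\mathbb D\cG[-i]).
\]
If $K\in\pD{i}$ and $\cG$ is perverse, the right side equals $\Hom(\pH^i(K),\mathbb D\cG)$.
\item[(P4)] For a finite \'etale cover $\pi\colon Z'\to Z$, the group $H^i_c(Z,K)$ is a direct summand of $H^i_c(Z',\pi^*K)$.
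\end{enumerate}
From now on, supports are understood to be closed.

\subsection{Kloosterman sheaves}

\begin{definition*}
A lisse sheaf $\cK$ on $\Gm$ is \emph{admissible} if its local monodromy at $0$ is unipotent and its local monodromy at $\infty$ is a direct sum of characters $\cL_\chi(z)\otimes\cL_\psi(\gamma z)$ with $\gamma\ne0$. We write $\Gamma\subset\kk^\times$ for the finite set of $\gamma$ that occur.
\end{definition*}

The compactly supported direct image of $\cL_\psi(x_1+\dots+x_r)$ under the product map $\Gm^r\to\Gm$ is $\KL_r[1-r]$, where $\KL_r$ is lisse of rank $r$ and unipotent at $0$ \cite[Theorem 4.1.1]{KatzGKM}. For $p>r$, its local monodromy at $\infty$ is the direct image under $z\mapsto z^r$ of $\cL_\chi(z)\otimes\cL_\psi(rz)$, with $\chi^2=1$ \cite[10.4.5]{KatzGKM}. Hence
\begin{equation}\label{adm}
\cK(z)=\KL_r(z^r)\ \text{ is admissible, with }\ \Gamma=\{r\zeta:\zeta^r=1\}.
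\end{equation}

\subsection{From cohomology to exponential sums}

Let $A_j$, $j\in\Z/k\Z$, be affine subspaces, defined over $\F_q$, of the space of polynomials of degree $<d$. Let $E\subset\Z/k\Z$, let $a_j\in R^\times$, and let $\lambda$ be an $\F_q$-linear form in $m=(m_j)$. The associated \emph{circuit sum} is
\begin{equation}\label{circuit}
\fS=\sum_{m_j\in A_j(\F_q)\cap R^\times}\psi(\lambda(m))\prod_{j\in E}\Kl_r(a_jm_jm_{j+1}).
\end{equation}
On the open set $A^\circ\subset\prod_jA_j$ where all $m_j(t_i)\ne0$, put
\[
\cS=\cL_\psi(\lambda)\otimes\bigotimes_{j\in E}\bigotimes_{i=1}^d\KL_r\bigl(a_j(t_i)m_j(t_i)m_{j+1}(t_i)\bigr).
\]

\begin{lemma}\label{lem-sum}
If $H^i_c(A^\circ,\cS)=0$ for $i>\tau$, then $|\fS|\le3\,C_r^{\,dk}q^{\tau/2}$.
\end{lemma}

\begin{proof}
Identify $R$ with $\A^d(\F_q)$ by choosing a basis. Let $V$ be the $\F_q$-variety in the variables $m_j\in A_j$, $w_j\in R$, and $x_{j1},\dots,x_{jr}\in R$ $(j\in E)$, defined by
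\[
m_jw_j=1,\qquad x_{j1}\cdots x_{jr}=a_jm_jm_{j+1}\quad(j\in E).
\]
Put $\varphi=\lambda+\sum\tr\,x_{jl}$ and $e=(r-1)d|E|$. Then $\sum_{V(\F_q)}\psi(\varphi)=q^{e/2}\fS$. Over $\kk$, proper base change and the K\"unneth formula give
\[
H^i_c(V,\cL_\psi(\varphi))=H_c^{i-e}(A^\circ,\cS).
\]
By Deligne \cite{WeilII}, the Frobenius eigenvalues on the left side have modulus at most $q^{i/2}$.

By Katz \cite[Theorem 12]{KatzBetti}, if $V\subset\A^n$ is defined by $n'$ equations of degree $\le D$ and $\deg\varphi\le1$, then
\begin{equation}\label{betti}
\sum_i\dim H^i_c(V,\cL_\psi(\varphi))\le3(D+3)^{n+n'}.
\end{equation}
Here $D=r$ and $n+n'\le(r+4)dk$. The trace formula completes the proof.
\end{proof}

\subsection{A useful vanishing lemma}

\begin{lemma}[Katz--Laumon \cite{KL}]\label{lem-KL}
Let $\rho\colon Z\to S$ be a morphism, $u$ a function on $S$, and $z$ a function on $Z$, such that $(\rho,z)\colon Z\to S\times\A^1$ is smooth. Let $J$ be the inclusion of $\{u\ne0\}$ in $Z$. For every complex $\cE$ on $\{u\neq0\}\subset S$, the complex $RJ_*(\rho^*\cE\otimes\cL_\psi(z/u))$ vanishes on $\{u=0\}$.
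\end{lemma}

\begin{proof}
By smooth base change we may take $Z=S\times\A^1$. Up to a shift, $\rho^*\cE\otimes\cL_\psi(z/u)$ is the relative Fourier transform of $\iota_*\cE$, where $\iota$ is the graph of $1/u$. This graph is closed in $S\times\A^1$, so $J_!\iota_*\cE=RJ_*\iota_*\cE$. The Fourier transforms with and without compact supports coincide \cite[1.3.1.1]{Laumon}. Hence the Fourier transform commutes with both $J_!$ and $RJ_*$.
\end{proof}

\subsection{Degrees and point counts}\label{sec-bezout}

The degree of an affine variety means the sum of the degrees of its irreducible components. We use three consequences of B\'ezout's inequality \cite{Heintz}. A subvariety of $\A^n$ defined by equations of degree $\le D$ has degree at most $D^n$. Taking the closure of a linear image does not increase the degree. A subvariety of $\A^n$ of degree $\Delta$ and dimension $e$ contains at most $\Delta q^e$ points of $\F_q^n$.

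\section{Some geometry of critical points}

\subsection{Linear forms on the varieties of roots}

\begin{lemma}\label{lem-residue}
Let $0\le s<d$ and $\omega\in\kk^d$. We have $\sum_i\omega_iP(t_i)=0$ for all $P$ of degree $<s$ if and only if $\omega_i=v(t_i)/f'(t_i)$ for some $v$ of degree $\le d-1-s$. In that case $\sum_i\omega_it_i^s=[v]_{d-1-s}$.
\end{lemma}

\begin{proof}
Lagrange interpolation gives $\sum_iP(t_i)/f'(t_i)=[P]_{d-1}$ whenever $\deg P<d$. This proves the sufficiency and the last formula. The necessity follows because both spaces have dimension $d-s$.
\end{proof}

\begin{lemma}\label{lem-derivation}
Let $F/\kk$ be a finitely generated field and let $e_1,e_2$ be positive integers. Let $n,v\in F[t]$, with $n$ monic, $v\ne0$ and $\deg n+\deg v<d$. Let the $\kk$-derivations $\partial$ of $F$ act on coefficients. Suppose that each $\partial$ is determined by $\partial n$, and that $e_1n\,\partial v+e_2v\,\partial n$ vanishes at $t_1,\dots,t_d$. Then
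\[
\operatorname{trdeg}_\kk F\le\lfloor\max(e_1,e_2)\,d/p\rfloor .
\]
\end{lemma}

\begin{proof}
The polynomial $e_1n\,\partial v+e_2v\,\partial n$ has degree $<d$, so it is zero. Write $v^{e_1}n^{e_2}=c\prod\pi^{e_\pi}$ with distinct monic irreducible $\pi\in F[t]$ and $e_\pi\ge1$. Dividing by $nv$ gives
\[
\frac{\partial c}{c}+\sum_\pi e_\pi\frac{\partial\pi}{\pi}=0 .
\]
Since $\deg\partial\pi<\deg\pi$, uniqueness of partial fractions shows that $\partial\pi=0$ unless $p\mid e_\pi$. So $\partial n$, and hence $\partial$, is determined by the polynomials $\partial\pi$ with $p\mid e_\pi$. The space of derivations therefore has $F$-dimension at most
\[
\sum_{p\mid e_\pi}\deg\pi\le\deg(v^{e_1}n^{e_2})/p .
\]
As $\kk$ is perfect, this dimension equals the transcendence degree.
\end{proof}

\begin{definition*}
A smooth closed subvariety $Y\subset\Gm^d$ of pure dimension has \emph{defect at most $\delta$} if, for every nonzero $\xi\in\kk^d$, the critical locus of $h\mapsto\sum_i\xi_ih_i$ on $Y$ has dimension at most $\delta$.
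\end{definition*}

For $1\le\nu<d$, put
\[
Y_\nu=\{h\in\Gm^d: h_i^r=n(t_i)\text{ for all $i$, for some monic $n$ of degree }\nu\}.
\]
It is a finite \'etale cover of the variety of monic polynomials of degree $\nu$ coprime to $f$. In particular it is smooth of pure dimension $\nu$.

\begin{lemma}\label{lem-defect}
The variety $Y_\nu$ has defect at most $\lfloor rd/p\rfloor$.
\end{lemma}

\begin{proof}
The tangent vectors at $h$ are given by $\dot h_i=h_i^{1-r}\dot n(t_i)/r$ with $\deg\dot n<\nu$. By Lemma~\ref{lem-residue}, $h$ is critical if and only if
\[
v(t_i)=\xi_if'(t_i)h_i^{1-r}\qquad(1\le i\le d)
\]
for some $v$ of degree $\le d-1-\nu$. Here $v\ne0$ because $\xi\ne0$.

Let $F$ be the function field of an irreducible component of the critical locus. Apply a derivation $\partial$ to the last equation and to $h_i^r=n(t_i)$. This shows that $rn\,\partial v+(r-1)v\,\partial n$ vanishes at every $t_i$. It also shows that $\partial n$ determines each $\partial h_i$, and hence $\partial$. Lemma~\ref{lem-derivation} now applies.
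\end{proof}

\subsection{System of equations associated to a circuit}\label{sec-system}

Fix $k\ge1$. For $j\in\Z/k\Z$, fix integers $0\le s_j<d$ and constants $c_j\in\kk^\times$. Let $\Sigma=\prod_j\Sigma_j\subset\A^{dk}$, where $\Sigma_j$ is the cone
\[
\Sigma_j=\{\xi_j\in\A^d:\xi_{ji}^r=m_j(t_i)\text{ for all $i$, for some $m_j$ of degree}\le s_j\}.
\]

In the rest of this subsection $r=2$. Given $b\in\kk^d$ and an array $\gamma=(\gamma_{ji})$ with entries in $\{0,\pm1\}$, consider the equations
\begin{equation}\label{system}
c_jv_j(t_i)\,\xi_{ji}^2+[v_j]_{d-1-s_j}\,f'(t_i)\,b_i\,\xi_{ji}\bigl(\gamma_{ji}\xi_{j+1,i}+\gamma_{j-1,i}\xi_{j-1,i}\bigr)=0
\end{equation}
for all $j$ and $i$. Let $B_\gamma(b)$ be the set of $\xi\in\Sigma$ for which they have a solution in \emph{nonzero} polynomials $v_j$ of degree $\le d-1-s_j$. The equations are homogeneous in $\xi$ and in each $v_j$, so $B_\gamma(b)$ is a closed cone.

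\begin{lemma}\label{lem-generic}
Fix $s,c,\gamma$ as above and an integer $1\le e\le d$. There is a subvariety $W\subset\A^d$, of dimension at most $d-e$ and degree at most $4^{4dk}$, such that $\dim B_\gamma(b)\le ke$ whenever $(b_1^2,\dots,b_d^2)\notin W$.
\end{lemma}

\begin{proof}
Let $\mathcal B\subset\A^d\times\PP^{dk-1}$ be the closed set of pairs $(b,[\xi])$ with $\xi\in B_\gamma(b)$. Let $Z$ be an irreducible component of $\mathcal B$, and let $e'$ be the codimension of its image in $\A^d$. We claim that
\begin{equation}\label{dimZ}
\dim Z\le d-e'+ke'-1 .
\end{equation}
Choose a set $I$ of $d-e'$ indices such that the $b_i$, $i\in I$, are algebraically independent on $Z$. The closure $\overline Z$ of $Z$ in $(\PP^1)^d\times\PP^{dk-1}$ maps onto $(\PP^1)^I$. So it has a nonempty fiber over some $b\in(\PP^1)^d$ with $b_i=0$ for all $i\in I$.

The equations \eqref{system} with $i\in I$ still have a solution on this fiber, since each $v_j$ ranges over a projective space. They say that $v_j(t_i)m_j(t_i)=0$ for $i\in I$. As $v_j$ has at most $d-1-s_j$ roots, $m_j$ vanishes at no fewer than $s_j+1-e'$ of the points $t_i$. Thus $m_j$ lies in a finite union of linear spaces of dimension at most $e'$, and the fiber has dimension at most $ke'-1$. Every nonempty fiber has dimension at least $\dim Z-(d-e')$, which proves \eqref{dimZ}.

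Let $L\subset\PP^{dk-1}$ be a general linear subspace of codimension $ke$. Let $W'\subset\A^d$ be the image of $\mathcal B\cap(\A^d\times L)$. Components with $e'\ge e$ contribute a set of dimension at most $d-e$ to $W'$. By \eqref{dimZ}, so do the components with $e'<e$. If $b\notin W'$, the projectivization of $B_\gamma(b)$ misses $L$, and hence $\dim B_\gamma(b)\le ke$. Let $W$ be the image of $W'$ under $b\mapsto(b_i^2)$.

To bound the degree, consider the affine variety in $(a,b,\xi,v)$ defined by $a_i=b_i^2$, by \eqref{system}, and by the equations of $\Sigma$ and $L$. There are at most $4dk$ variables, and the equations have degree at most $4$. The set $W$ is the closure of the projection of those components on which neither $\xi$ nor any $v_j$ vanishes identically. Now apply \S\ref{sec-bezout}.
\end{proof}

\subsection{Vanishing at infinity}

The next lemma shows that, at infinity, admissible sheaves may be treated as linear phases.

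\begin{lemma}\label{lem-infinity}
Let $u$ be a function on a variety $S$, let $S^\circ\subset\{u\ne0\}$ be open, and let $\cE$ be a complex on $S^\circ$. Let $w_1,\dots,w_L$ be invertible functions on $S^\circ$ such that each $uw_l$ extends to a function on $S$. Let $\rho\colon Z\to S$ be smooth, let $\Phi$ be a function on $Z$, and let $\phi_1,\dots,\phi_L$ be invertible functions on $Z$. For $\cK$ admissible, let $\cP$ be the extension by zero of
\[
\rho^*\cE\otimes\cL_\psi(\Phi/u)\otimes\bigotimes_l\cK(w_l\phi_l)
\]
from $\rho^{-1}(S^\circ)$ to $\{u\ne0\}\subset Z$. Let $J$ be the inclusion of $\{u\ne0\}$ in $Z$.

Let $x\in Z$ satisfy $u(x)=0$. Suppose that, for every $\gamma\in\Gamma^L$, the function
\begin{equation}\label{phase}
\Phi+\sum_l\gamma_l\,(uw_l)\,\phi_l
\end{equation}
has nonzero differential at $x$ along the fiber of $\rho$. Then $(RJ_*\cP)_x=0$.
\end{lemma}

\begin{proof}
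Let $S'$ be the closure of the graph of $(w_l)$ in $S\times(\PP^1)^L$. The map $S'\to S$ is proper, and it is an isomorphism over $S^\circ$. Define $\rho',\cP',J'$ on $Z'=Z\times_SS'$ in the same way as on $Z$. Then $\cP$ is the direct image of $\cP'$. By proper base change, it suffices to show that $RJ'_*\cP'$ vanishes at each point $x'$ above $x$.

Each $w_l\phi_l$ is now a morphism $Z'\to\PP^1$. Put $I=\{l:w_l(x')=\infty\}$, and work on the strict henselization at $x'$. For $l\notin I$, the sheaf $\cK(w_l\phi_l)$ is a successive extension of constant sheaves. For $l\in I$, it is a direct sum of sheaves $\cL_\chi(w_l)\otimes\cL_\psi(\gamma_lw_l\phi_l)$, because $\cL_\chi(\phi_l)$ is constant there. Hence $\cP'$ is a successive extension of complexes
\[
\rho'^*\cE'\otimes\cL_\psi(z/u),\qquad z=\Phi+\sum_{l\in I}\gamma_l(uw_l)\phi_l,
\]
where $\cE'$ is the extension by zero of a Kummer twist of $\cE$.

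For $l\notin I$, the function $uw_l$ vanishes on the fiber through $x'$. So $z$ agrees on that fiber with one of the functions \eqref{phase}. Therefore $(\rho',z)$ is smooth at $x'$, and Lemma~\ref{lem-KL} applies to every piece.
\end{proof}

\section{Proofs of Theorems}

\subsection{The extremal pair}

Let $\cK$ be admissible and let $b\in\Gm^d$. On $\Gm^d\times\Gm^d$, with coordinates $(g,h)$, put
\[
\cL=\bigotimes_{i=1}^d\cK(b_ig_ih_i).
\]
For a complex $\cF$ on $\Gm^d$, let $T\cF=R\pr_{2!}(\pr_1^*\cF\otimes\cL)$. Complexes on closed subvarieties are regarded as complexes on $\Gm^d$.

Let $\Xi(\cF)\subset\PP^{d-1}$ be the set of points $[\gamma_1b_1\xi_1:\dots:\gamma_db_d\xi_d]$, where $\gamma\in\Gamma^d$ and $[\xi]$ is a point at infinity of the closure of $\supp\cF$ in $\PP^d$. This set is closed, of dimension at most $\dim\supp\cF-1$. We view its points as linear forms on $\A^d$, up to scalars.

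\begin{lemma}\label{lem-nonres}
Let $\cF$ be perverse, and let $Y'\subset\Gm^d$ be smooth and locally closed. If no form in $\Xi(\cF)$ has a critical point on $Y'$, then $T\cF|_{Y'}\in\pD{\dim Y'}$.
\end{lemma}

\begin{proof}
Let $\cP$ be the extension by zero of $\pr_1^*\cF\otimes\cL$ to $\A^d\times Y'$. It lies in $\pD{\dim Y'}$. Let $J\colon\A^d\times Y'\to\PP^d\times Y'$ be the inclusion.

We claim that $RJ_*\cP$ vanishes at each point $([\xi],h)$ at infinity. This is clear unless $[\xi]$ lies in the closure of $\supp\cF$. In that case choose $i_0$ with $\xi_{i_0}=1$, and let $S$ be the corresponding affine chart of $\PP^d$. Apply Lemma~\ref{lem-infinity} with
\[
Z=S\times Y',\quad S^\circ=\Gm^d,\quad u=1/g_{i_0},\quad w_i=g_i,\quad\phi_i=b_ih_i,\quad\Phi=0 .
\]
On the fiber over $[\xi]$, the functions \eqref{phase} are the forms $\sum_i\gamma_ib_i\xi_ih_i$. They have no critical point, so the claim follows.

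Consequently $T\cF|_{Y'}=R\pr_{2!}\cP=R\pr_{2*}\cP$, and (P2) gives the result.
\end{proof}

\begin{proposition}\label{prop-pair}
Let $X,Y\subset\Gm^d$ be nonempty and of defect at most $\delta$. Put $\tau_0=\max(\dim X,\dim Y)+\delta$. Then $\cF\mapsto T\cF|_Y$ maps $\pD{n}(X)$ into $\pD{n+\tau_0}(Y)$ for every $n$.
\end{proposition}

\begin{proof}
Let $\tau$ be the largest integer such that
\begin{equation}\label{pairing}
H^\tau_c\bigl(X\times Y,(\cF\boxtimes\cG)\otimes\cL\bigr)=H_c^\tau(Y,T\cF|_Y\otimes\cG)\ne0
\end{equation}
for some perverse sheaves $\cF$ on $X$ and $\cG$ on $Y$. It exists by (P1). For every perverse $\cF$ on $X$ we have $T\cF|_Y\in\pD{\tau}$. To see this, apply (P3) with $\cG$ dual to the top perverse cohomology sheaf of $T\cF|_Y$. By d\'evissage, it remains to prove that $\tau\le\tau_0$.

Passing to composition factors, we may assume that $\cF$ and $\cG$ in \eqref{pairing} are simple. Let $s$ and $s'$ be the dimensions of their supports. The kernel $\cL$, the hypotheses, and the numbers $\tau$ and $\tau_0$ are symmetric in $X$ and $Y$. So we may assume that
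\[
s\le s'.
\]
By (P3), there is a nonzero map
\begin{equation}\label{onto}
\pH^\tau(T\cF|_Y)\longrightarrow\mathbb D\cG ,
\end{equation}
and it is surjective because $\mathbb D\cG$ is simple.

Write $\Xi=\Xi(\cF)$. For $h\in Y$, let $\mathcal N_h$ be the space of linear forms vanishing on the tangent space of $Y$ at $h$. Since $Y$ has defect at most $\delta$, the set
\[
\{(\eta,h)\in\Xi\times Y:\eta\in\PP\mathcal N_h\}
\]
has dimension at most $s-1+\delta<s'+\delta$. Hence there is $h_0\in\supp\cG$ such that $\Xi\cap\PP\mathcal N_{h_0}$ has dimension less than $\delta$. For $\delta=0$ this means that it is empty.

Choose a subspace $\mathcal N'\subset\mathcal N_{h_0}$, of codimension at most $\delta$, with $\Xi\cap\PP\mathcal N'=\emptyset$. Choose functions vanishing on $Y$ whose differentials at $h_0$ form a basis of $\mathcal N'$. Near $h_0$, they define a smooth variety $Y'\supset Y$ of dimension at most $\dim Y+\delta$. No form in $\Xi$ is critical on $Y'$ at $h_0$. As $\Xi$ is projective, the same holds on a neighborhood of $h_0$ in $Y'$.

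By Lemma~\ref{lem-nonres}, $T\cF|_{Y'}$ lies in $\pD{\dim Y+\delta}$ near $h_0$, and therefore so does $T\cF|_Y$. On the other hand, \eqref{onto} shows that $\pH^\tau(T\cF|_Y)$ is nonzero on every neighborhood of $h_0$. Thus $\tau\le\dim Y+\delta\le\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-norm}]
Take $\cK$ as in \eqref{adm}, $X=Y_{\nu_1}$, $Y=Y_{\nu_2}$ and $b_i^r=a(t_i)$. By Lemma~\ref{lem-defect}, Proposition~\ref{prop-pair} applies with $\tau_0=\max(\nu_1,\nu_2)+\lfloor rd/p\rfloor$. It also applies from $Y$ to $X$, with $(-1)^ra$ in place of $a$.

Write $H=H_{\nu_1,\nu_2}(a)$ and fix $m_0\in\cM_{\nu_1}$. The entry $(HH^*)^k(m_0,m_0)$ is a circuit sum \eqref{circuit} of length $2k$, with $\lambda=0$ and with one of the $A_j$ equal to $\{m_0\}$. Choose $g_0\in X$ above $m_0$. Starting from the skyscraper sheaf at $g_0$, apply the two transforms alternately, $2k$ times in all. The resulting complex lies in $\pD{2k\tau_0}(X)$, so its stalk at $g_0$ lies in degrees at most $2k\tau_0$.

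By proper base change and the projection formula, this stalk is the compactly supported cohomology of the pullback of $\cS$ to the finite \'etale cover $Y\times X\times\dots\times Y$ of $A^\circ$. So (P4) and Lemma~\ref{lem-sum} give
\[
\|H\|^{2k}\le\Tr\bigl((HH^*)^k\bigr)\le3N_1\,C_r^{\,2dk}q^{k\tau_0}.
\]
Taking $2k$-th roots and letting $k\to\infty$, we obtain $\|H\|\le C_r^{\,d}q^{\tau_0/2}$.
\end{proof}

\subsection{Cancellation in circuit sums}

We return to the notation of \S\ref{sec-system}, now with $c_j\in\F_q^\times$.

\begin{proposition}\label{prop-circuit}
In \eqref{circuit}, let $A_j$ be the space of polynomials of degree $\le s_j$, and let $\lambda=\sum_jc_j[m_j]_{s_j}$. If $r\ge3$, put $\beta=0$. If $r=2$, assume that all $a_j$ equal $a$, choose $b_i^2=a(t_i)$, and put $\beta=\max_\gamma\dim B_\gamma(b)$. Then
\[
|\fS|\le3\,C_r^{\,dk}\,q^{\beta/2}\prod_jq^{(s_j+1)/2}.
\]
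\end{proposition}

\begin{proof}
Put $D=\sum_j(s_j+1)=\dim\Sigma$. The variety $\Sigma\cap\Gm^{dk}$, with coordinates $g_{ji}$, is a finite \'etale cover of $A^\circ$. The pullback of $\cS$ to it is
\[
\cL_\psi(\lambda)\otimes\bigotimes_{j\in E}\bigotimes_i\cK(b_{ji}\,g_{ji}\,g_{j+1,i}),\qquad b_{ji}^r=a_j(t_i),
\]
where we take $b_{ji}=b_i$ if $r=2$. Here $\lambda$ is homogeneous of degree $r$ in $g$. Let $\cP\in\pD{D}(\Sigma)$ be the extension by zero. Let $J$ be the inclusion of $\Sigma$ in $\overline\Sigma=\{[y:\sigma]\in\PP^{dk}:y\in\Sigma\}$. Suppose that $RJ_*\cP$ is nonzero at a point $[\xi:0]$. We shall show that then $r=2$ and $\xi\in B_\gamma(b)$ for some $\gamma$.

\smallskip
\emph{A fibration near $\xi$.} By smooth base change, we may work at the point $(\xi,0)$ of $(\Sigma\setminus0)\times\A^1$, with $g=y/\sigma$. Now let $m_j$ denote the polynomial with $m_j(t_i)=y_{ji}^r$, and put $O_j=\{i:\xi_{ji}=0\}$.

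If $\xi_j\ne0$, then $|O_j|\le s_j$. So evaluation at the points $t_i$, $i\in O_j$, maps $A_j$ onto $\A^{O_j}$. Near $\xi_j$, the variety $\Sigma_j$ is \'etale over the base change of this linear map by the $r$-th power map of $\A^{O_j}$. Hence the coordinate projection $\Sigma_j\to\A^{O_j}$ is smooth at $\xi_j$. The tangent vectors to its fiber are the $\dot m\in A_j$ vanishing at $t_i$ for all $i\in O_j$.

It follows that the projection
\[
\rho\colon Z\longrightarrow S=\prod_{\xi_j=0}\Sigma_j\times\prod_{\xi_j\ne0}\A^{O_j}\times\A^1_\sigma
\]
is smooth on a small neighborhood $Z$ of $(\xi,0)$. The coordinates $y_{ji}$ that vanish at $\xi$ are functions on $S$. We shrink $Z$ so that the others are invertible.

Apply Lemma~\ref{lem-infinity} with $u=\sigma^r$, $\Phi=\lambda(y)$ and $\cE$ constant. For $S^\circ$ take the set where $\sigma$ and all the $y_{ji}$ with $i\in O_j$ are nonzero. Factor $b_{ji}y_{ji}y_{j+1,i}/\sigma^2$ as $w_{ji}\phi_{ji}$, where $w_{ji}$ is $\sigma^{-2}$ times those factors that vanish at $\xi$. Then $uw_{ji}$ is regular, because $r\ge2$. The lemma shows that, for some $r$-th roots of unity $\gamma_{ji}$, the function
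\begin{equation}\label{circuit-phase}
\sum_jc_j[m_j]_{s_j}+r\sigma^{r-2}\sum_{j\in E}\sum_i\gamma_{ji}b_{ji}\,y_{ji}y_{j+1,i}
\end{equation}
is critical at $(\xi,0)$ along the fiber of $\rho$.

\smallskip
\emph{Case 1: $r\ge3$.} The second sum in \eqref{circuit-phase} vanishes on the fiber. Take $j$ with $\xi_j\ne0$. Since $|O_j|\le s_j$, some monic $\dot m$ of degree $s_j$ vanishes at $t_i$ for all $i\in O_j$. The derivative in this direction is $c_j\ne0$, a contradiction.

\smallskip
\emph{Case 2: $r=2$.} Put $\gamma_{ji}=0$ for $j\notin E$. For each $j$ with $\xi_j\ne0$ and each tangent vector $\dot m$, we have
\[
c_j[\dot m]_{s_j}+\sum_{i\notin O_j}b_i\,\frac{\gamma_{ji}\xi_{j+1,i}+\gamma_{j-1,i}\xi_{j-1,i}}{\xi_{ji}}\,\dot m(t_i)=0 .
\]
So the identity $[\dot m]_{s_j}=\sum_i\omega_i\dot m(t_i)$ holds on all of $A_j$, for some $\omega$ whose coordinates outside $O_j$ are prescribed by this equation. By Lemma~\ref{lem-residue}, $\omega_i=v_j(t_i)/f'(t_i)$ with $v_j$ monic of degree $d-1-s_j$. This gives \eqref{system} whenever $\xi_{ji}\ne0$. When $\xi_{ji}=0$, equation \eqref{system} holds trivially. Thus $\xi\in B_\gamma(b)$.

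\smallskip
\emph{Conclusion.} Let $K$ be the restriction of $RJ_*\cP$ to $\overline\Sigma\setminus\Sigma$. It lies in $\pD{D}$ by (P2). We have shown that its support has dimension at most $\beta-1$, and is empty if $\beta=0$. In the exact sequence
\[
H^{i-1}(\overline\Sigma\setminus\Sigma,K)\longrightarrow H^i_c(\Sigma,\cP)\longrightarrow H^i(\Sigma,\cP),
\]
the outer terms vanish for $i>D+\beta$, by (P1) and (P2). Now apply (P4) and Lemma~\ref{lem-sum}.
\end{proof}

\subsection{Moments of the spectral measure}

For $k\ge1$, let $p_k$ be the monic polynomial of degree $k$ with $p_k(z+z^{-1})=z^k+z^{-k}$. Substituting $x=2\cos\vartheta$ gives
\begin{equation}\label{cheb}
\int p_2\,d\gamma_{sc}=-1,\qquad\int p_k\,d\gamma_{sc}=0\quad(k\ne2).
\end{equation}

\begin{lemma}\label{lem-bass}
Let $U$ be a Hermitian matrix with $U^2=I$, let $P$ be an orthogonal projection of rank $N$, and let $0<\alpha<1$. Let $x_1,\dots,x_N$ be the eigenvalues of $PUP/\sqrt{\alpha(1-\alpha)}$ on the range of $P$. For $k\ge1$,
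\[
\Tr\bigl((U(P-\alpha))^k\bigr)=\bigl(\alpha(1-\alpha)\bigr)^{k/2}\sum_{l=1}^Np_k(x_l)+(-\alpha)^k\bigl(\Tr(U^k)-(1+(-1)^k)N\bigr).
\]
\end{lemma}

\begin{proof}
We have $(I+\alpha zU)^{-1}U=(U-\alpha z)/(1-\alpha^2z^2)$. Factoring out $I+\alpha zU$ therefore gives
\[
\det\bigl(I-zU(P-\alpha)\bigr)=\frac{\det(I+\alpha zU)}{(1-\alpha^2z^2)^N}\prod_{l=1}^N\Bigl(1-\sqrt{\alpha(1-\alpha)}\,x_lz+\alpha(1-\alpha)z^2\Bigr).
\]
Compare the coefficients of $z^k$ in the logarithms of the two sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-semi}]
Now $R$ is a field, and we identify $R^\times$ with the nonzero polynomials of degree $<d$. Let $P$ be the projection of $\mathbb C^{R^\times}$ onto the coordinates in $\cM_\nu$, and put $\alpha=N/Q$. By \eqref{regime} we have $q\to\infty$, so $\alpha\to0$.

\smallskip
\emph{A unitary completion.} For a character $\chi$ of $R^\times$ with Gauss sum $G(\chi)$,
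\begin{equation}\label{mellin}
\sum_{y\in R^\times}\Kl_r(axy)\chi(y)=Q^{-(r-1)/2}G(\chi)^r\,\overline\chi(ax).
\end{equation}
Here $|G(\chi)|=\sqrt Q$ for $\chi\ne1$, and $G(1)=-1$. Put
\[
\kappa=\frac{\sqrt Q-(-1)^rQ^{-(r-1)/2}}{Q-1}\in[0,1],\qquad U=Q^{-1/2}\bigl[\Kl_r(axy)+\kappa\bigr]_{x,y\in R^\times}.
\]
Then $U$ sends each $\chi$ to a unimodular multiple of $\overline\chi$. So $U$ is unitary and $|\Tr\,U|\le2$. On the range of $P$, the matrix $PUP/\sqrt\alpha$ differs from $H_{\nu,\nu}(a)/\sqrt N$ by a matrix of rank one. Assume first that $r$ is even, so that $U$ is real symmetric and $U^2=I$.

\smallskip
\emph{The centered projection.} Orthogonality of characters gives
\[
\indi_{\cM_\nu}(m)=\frac{\indi_{\deg m\le\nu}}q\sum_{c\in\F_q}\psi\bigl(c[m]_\nu-c\bigr),\qquad
\indi_{\deg m<s}=\frac{\indi_{\deg m\le s}}q\sum_{c\in\F_q}\psi\bigl(c[m]_s\bigr).
\]
Substitute the second identity repeatedly into the term $c=0$. This yields
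\[
\indi_{\cM_\nu}(m)-\alpha=\sum_{s=\nu}^{d-1}q^{\nu-s-1}\sum_{c\in\F_q^\times}\epsilon_{s,c}\,\indi_{\deg m\le s}\,\psi(c[m]_s),\qquad|\epsilon_{s,c}|=1 .
\]
It follows that
\[
\bigl|\Tr\bigl((U(P-\alpha))^k\bigr)\bigr|\le Q^{-k/2}\sum_{E\subset\Z/k\Z}\ \sum_{s,c}\ |\fS(E,s,c)|\prod_jq^{\nu-s_j-1},
\]
where $s=(s_j)$ ranges over $\{\nu,\dots,d-1\}^k$, $c=(c_j)$ ranges over $(\F_q^\times)^k$, and the $\fS(E,s,c)$ are the sums of Proposition~\ref{prop-circuit}.

Call $a$ \emph{$k$-good} if $\beta\le\nu$ for all these sums. If $r\ge3$, every $a$ is $k$-good. We have $\sum_{s\ge\nu}q^{\nu-s}q^{(s+1)/2}\le3\sqrt{qN}$. So, for $k$-good $a$, Proposition~\ref{prop-circuit} gives
\begin{equation}\label{trace-bound}
\frac{\bigl|\Tr\bigl((U(P-\alpha))^k\bigr)\bigr|}{N\alpha^{k/2}}\le3\,(6C_r^{\,d})^k\,q^{(k-\nu)/2}.
\end{equation}
For fixed $k$, the right side tends to $0$ by \eqref{regime}.

\smallskip
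\emph{The exceptional set for $r=2$.} Apply Lemma~\ref{lem-generic} with $e=\lfloor\nu/k\rfloor$. There are at most $d^kq^k3^{dk}$ choices of $(s,c,\gamma)$. The map $a\mapsto(a(t_i))_i$ is a linear change of coordinates over $\kk$. By \S\ref{sec-bezout}, the proportion of $a\in R^\times$ that are not $k$-good is therefore at most
\[
2\,d^k\,(3\cdot4^4)^{dk}\,q^{k-\lfloor\nu/k\rfloor}.
\]
This tends to $0$ for each fixed $k$, again by \eqref{regime}. Let $\Omega$ be the set of $a$ that are $k$-good for all $k\le k_0$. If $k_0\to\infty$ slowly enough, then $|\Omega|/|R^\times|\to1$.

\smallskip
\emph{The limit.} Divide the identity of Lemma~\ref{lem-bass} by $N(\alpha(1-\alpha))^{k/2}$. For odd $k$ the last term tends to $0$, since $|\Tr\,U|\le2$. For even $k$ it equals
\[
\Bigl(\frac\alpha{1-\alpha}\Bigr)^{k/2}\,\frac{Q-1-2N}{N},
\]
which tends to $1$ if $k=2$ and to $0$ otherwise. By \eqref{cheb} and \eqref{trace-bound},
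\[
\frac1N\sum_{l=1}^Np_k(x_l)\longrightarrow\int p_k\,d\gamma_{sc}\qquad\text{for every }k\ge1 .
\]
Thus all moments converge. Since $\gamma_{sc}$ has compact support, the empirical measure of the $x_l$ converges weakly to $\gamma_{sc}$. Neither the factor $\sqrt{1-\alpha}\to1$ nor a perturbation of bounded rank changes this limit. The theorem follows for even $r$.

For odd $r$, replace $U$ by $\bigl[\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\bigr]$ and $P$ by $P\oplus P$. The dimension and the rank both double, and the traces of odd order vanish. Each trace of even order is twice a sum of the same form as above, with $a_j=(-1)^ja$. Proposition~\ref{prop-circuit} allows this because $r\ge3$. The rest of the argument is unchanged.
\end{proof}

\section{Examples for some specific kernels}\label{sec-examples}

Proposition~\ref{prop-pair} applies to other Helson matrices as well. We illustrate this with Kloosterman fractions to a fixed modulus.

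\begin{theorem}
Let $p$ be any prime, let $f$ be squarefree of degree $d$, let $1\le\nu_1,\nu_2<d$, and put $N_i=q^{\nu_i}$. For every $a\in R^\times$,
\[
\Bigl\|\bigl[\psi\bigl(\tr(am^{-1}n^{-1})\bigr)\bigr]_{m\in\cM_{\nu_1},\,n\in\cM_{\nu_2}}\Bigr\|\le5^{5d}\,q^{\frac12\lfloor2d/p\rfloor}\max(N_1,N_2)^{1/2}.
\]
\end{theorem}

\begin{proof}
The sheaf $\cK(z)=\cL_\psi(z)$ is admissible. Embed the monic polynomials of degree $\nu$ coprime to $f$ in $\Gm^d$ by $h_i=1/n(t_i)$. By Lemma~\ref{lem-residue}, at a critical point of $\sum_i\xi_ih_i$ we have $v(t_i)=\xi_if'(t_i)/n(t_i)^2$ for some nonzero $v$ of degree $\le d-1-\nu$. So $n\,\partial v+2v\,\partial n$ vanishes at every $t_i$. By Lemma~\ref{lem-derivation}, the defect is at most $\lfloor2d/p\rfloor$.

Now follow the proof of Theorem~\ref{thm-norm}, with $b_i=a(t_i)$. A diagonal entry of $(HH^*)^k$ is the sum of $\psi(\sum_j\tr\,x_j)$ over the variety
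\[
m_jw_j=1,\qquad x_j=(-1)^ja\,w_jw_{j+1}\qquad(j\in\Z/2k\Z).
\]
By \eqref{betti}, its Betti numbers have sum at most $3\cdot5^{10dk}$. The bound follows on letting $k\to\infty$.
\end{proof}

Next we explain why the kernel $\psi(\tr(amn))$, which is the case $r=1$, has to be excluded. The variety $Y_\nu$ is then an open subset of an affine subspace, so some linear forms are critical everywhere on it. The conclusion fails as well. If $a=1/f'$ and $2\nu\le d-2$, then $\tr(amn)=[mn]_{d-1}=0$ for all $m,n\in\cM_\nu$. Every entry equals $1$, and the norm is $|\cM_\nu|$.

Finally, the main factor in Theorem~\ref{thm-norm} is of the right size.

\begin{lemma}
If $f$ is irreducible and $1\le\nu_1,\nu_2<d$, then some $a\in R^\times$ satisfies
\[
\|H_{\nu_1,\nu_2}(a)\|^2\ge\tfrac34\max(N_1,N_2).
\]
\end{lemma}

\begin{proof}
By \eqref{mellin} and Parseval's identity, the mean of $|\Kl_r|^2$ over $R^\times$ is at least $Q(Q-2)/(Q-1)^2\ge\frac34$. Averaging over $a$, we find $a$ with $\Tr(HH^*)\ge\frac34N_1N_2$. The lemma follows because $H$ has rank at most $\min(N_1,N_2)$.
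\end{proof}

\end{document}
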